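# AN ASYMPTOTICALLY SHARP BOUND FOR THE GALERKIN DEFECT IN FINITE PRECISION PRECONDITIONED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

In exact arithmetic, the residual of the preconditioned conjugate gradient method at step $k$ is orthogonal to $x_k-x_j$ for all $j<k$. Rounding errors destroy this Galerkin property. For this reason Strakoš and Tichý [*BIT*, 45 (2005), pp. 789–817] advised against Arioli's lower bound for $\|x\|_A^2$, which for $x_0=0$ is $b^Tx_k$. We determine how large the failure can be as the machine precision $\varepsilon$ tends to zero.

Suppose that the preconditioner is applied by two triangular solves, and that $\varepsilon$ is small relative to the dimension, the number of steps and the condition numbers. We prove that
$$|(b-Ax_k)^T(x_k-x_j)|\le \|x-x_k\|_A\,\big(\|x-x_j\|_A-\|x-x_k\|_A\big),$$
up to a remainder of order $\varepsilon^{1/2}$ and a term due to the attainable accuracy. If $\|x-x_0\|_A\le\|x\|_A$, it follows that Arioli's estimate exceeds $\|x\|_A^2$ by a factor of at most $9/8$, up to the remainder. Tridiagonal examples in binary arithmetic with rounding to nearest approach the bound with either sign. In particular, $9/8$ cannot be lowered.

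*Key words:* preconditioned conjugate gradient method, Galerkin orthogonality, error estimates, finite precision arithmetic, sharp bounds.

*AMS subject classification:* 65F10, 65F25, 65G50.

## 1 Introduction

A stopping criterion for an iterative solver usually compares an estimate of the error with an estimate of the size of the solution. Both are derived from orthogonality relations, and a method with short recurrences keeps only some of these in floating point arithmetic. When a relation is lost, one would like to know how wrong the estimates built on it can become.

We consider a system
$$Ax=b$$
with a real symmetric positive definite matrix of order $n$, solved by the preconditioned conjugate gradient method (PCG) [8]. For the computed iterates and $j<k$ we write
$$E_j\equiv\|x-x_j\|_A,\qquad D_{j,k}\equiv(b-Ax_k)^T(x_k-x_j).$$
We call $D_{j,k}$ the *Galerkin defect*. It vanishes in exact arithmetic.

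Strakoš and Tichý [14, 15] proved that the Hestenes–Stiefel formula for $E_j^2-E_k^2$ survives rounding, because it needs only orthogonality between consecutive vectors. In [15, Section 3.2] they also examined the estimate of $\|x\|_A^2$ used by Arioli [1]. They observed that in finite precision it is contaminated by $D_{0,k}$, and they proposed a stable replacement. They did not determine how large the contamination can be.

With $t=E_k/E_j$, the Cauchy–Schwarz inequality gives
$$-t(1+t)\ \le\ D_{j,k}/E_j^2\ \le\ t(1-t).\tag{1.1}$$
We know of no better general bound in the literature. For $x_0=0$ and decreasing errors, (1.1) allows Arioli's estimate to be almost $2\|x\|_A^2$, and to exceed its stable replacement by any factor.

Under Assumption 2.1 below, which requires sufficiently high precision, we prove that
$$-t(1-t)\ \le\ D_{j,k}/E_j^2\ \le\ t(1-t),\tag{1.2}$$
up to the remainder stated in Theorem 4.4. We then construct floating point computations with $j=0$ that come arbitrarily close to either end of (1.2), for any $t\in(0,1)$, while the remainder tends to zero (Theorem 5.2). So the stability result of [15] cannot be extended to Arioli's estimate, even if $\kappa(A)$ is bounded by an arbitrarily small fixed power of $1/\varepsilon$. On the other hand, the overshoot of that estimate is asymptotically limited to $9/8$.

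The bound comes from a form of the Galerkin condition that does survive rounding (Theorem 4.3). The condition holds, up to a small remainder, once the components of the $j$th error above a suitable spectral cutoff are deleted.

The closest earlier results are [14, 15] and Paige's theorem on the loss of orthogonality in the Lanczos process [12], and our proof uses ideas from all three. Greenbaum's analysis [5] reproduces the computed coefficients by an exact process for a larger matrix. That process has no Galerkin defect, so it does not by itself bound $D_{j,k}$. Later work on error estimation [10, 11] builds on the stable formula, and [2] bounds the attainable accuracy. The exactly traced computations in [13, Theorems 1 and 3] have $\varepsilon\kappa(A)>1$, whereas in our examples $\varepsilon\kappa(A)\to0$.

Section 2 fixes the algorithm and the assumptions. Section 3 relates the defect to the estimates. Section 4 proves the bound, and Section 5 shows that it is sharp. Section 6 contains concluding remarks.

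## 2 The algorithm and the arithmetic

The preconditioner is $M=LL^T$, with $L$ nonsingular and lower triangular, and $\hat A\equiv L^{-1}AL^{-T}$. Systems with $M$ are solved by forward and back substitution.

ALGORITHM 1. *PCG*

Given $x_0$, set $r_0=b-Ax_0$, $p_0=s_0=M^{-1}r_0$, $\rho_0=(r_0,s_0)$. For $i=0,1,\dots$ compute
$$\begin{aligned}
&\gamma_i=\rho_i/(p_i,Ap_i),\qquad x_{i+1}=x_i+\gamma_ip_i,\qquad r_{i+1}=r_i-\gamma_iAp_i,\\
&s_{i+1}=M^{-1}r_{i+1},\qquad \rho_{i+1}=(r_{i+1},s_{i+1}),\\
&\delta_{i+1}=\rho_{i+1}/\rho_i,\qquad p_{i+1}=s_{i+1}+\delta_{i+1}p_i .
\end{aligned}$$

These symbols always denote computed quantities. We fix $0\le j<k$, put $d=k-j$, and define
$$\varepsilon_1\equiv n^{3/2}\varepsilon\,\big(\kappa(A)+\kappa(M)^{1/2}\big),\qquad \varepsilon_2\equiv\varepsilon_1\,\kappa(\hat A)^{1/2},\qquad \eta\equiv(k^5\varepsilon_2)^{1/2}.\tag{2.1}$$

ASSUMPTION 2.1. *Every arithmetic operation has relative error at most $\varepsilon$. The vectors $r_0,\dots,r_k$ and $p_0,\dots,p_{k-1}$ are nonzero. The number $\eta$ does not exceed a sufficiently small absolute constant.*

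Until the end of Section 4, $O(\alpha)$ denotes a scalar or a vector of norm at most $C\alpha$, where $C$ is an absolute constant. No higher order terms are neglected.

## 3 Estimates affected by the Galerkin defect

### 3.1 Estimating the norms of the error and of the solution

The Hestenes–Stiefel estimate of $E_j^2$ is
$$\nu_{j,d}\equiv\sum_{i=j}^{k-1}\gamma_i\rho_i .$$
In exact arithmetic it equals $E_j^2-E_k^2$. Two other expressions then have the same value. For arbitrary vectors $x_j$ and $x_k$ they satisfy
$$(b-Ax_j)^T(x_k-x_j)=E_j^2-E_k^2-D_{j,k},\qquad \|x_k-x_j\|_A^2=E_j^2-E_k^2-2D_{j,k}.\tag{3.1}$$

Arioli's estimate of $\|x\|_A^2$ and its replacement from [15] are, respectively,
$$\tilde\xi_k\equiv r_0^Tx_k+b^Tx_0,\qquad \xi_k\equiv\nu_{0,k}+b^Tx_0+r_0^Tx_0 .$$
If $r_0=b-Ax_0$ holds exactly, then
$$\tilde\xi_k=r_0^T(x_k-x_0)+\big(\|x\|_A^2-E_0^2\big),\qquad \xi_k=\nu_{0,k}+\big(\|x\|_A^2-E_0^2\big).\tag{3.2}$$

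### 3.2 One projection and two projections

In exact arithmetic the $k$th error is an $A$-orthogonal projection of the $j$th error. We shall see that in finite precision it is, approximately, the result of two successive projections. This is enough to give (1.2).

LEMMA 3.1. *Let $P$ be an orthogonal projector, and let $|(Py-y',y')|\le\alpha$. Then*
$$|(y-y',y')|\le\|y'\|\,(\|y\|-\|y'\|)+2\alpha .$$

PROOF. The upper bound on $(y-y',y')$ is the Cauchy–Schwarz inequality. For the lower bound, write
$$(y-y',y')=2(Py-y',y')+\|y'\|^2-((2P-I)y,y')$$
and use that $2P-I$ is an isometry. □

The lemma is a form of the classical fact that $(y,QPy)\ge-\frac18\|y\|^2$ for orthogonal projectors $P$ and $Q$; cf. [16].

## 4 Rounding error analysis

The analysis has three steps.

- We write computed PCG as a perturbed Lanczos recurrence, and derive the local relations and Paige's identity for it.
- We attach a polynomial $\psi$ to the steps $j,\dots,k$, and cut the spectrum near the first point where $|\psi|$ reaches a large level.
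- We show that the loss of orthogonality contributes little below the cutoff, because $\psi$ is bounded there. Cutting changes the exact relation only slightly, because $\psi$ is large at the cutoff.

### 4.1 Finite precision PCG as a Lanczos recurrence

We use the known connection between conjugate gradients and Golub–Kahan bidiagonalization [4]. Let $G=A^{1/2}L^{-T}$, and let $\sigma$ be its smallest singular value. Then $G^TG=\hat A$ and $\varepsilon_1\|G\|=\varepsilon_2\sigma$. Define
$$v_i=\frac{L^{-1}r_i}{\rho_i^{1/2}},\qquad w_i=\Big(\frac{\gamma_i}{\rho_i}\Big)^{1/2}A^{1/2}p_i,\qquad \beta_{2i+1}=\gamma_i^{-1/2},\qquad \beta_{2i+2}=\Big(\frac{\rho_{i+1}}{\gamma_i\rho_i}\Big)^{1/2},$$
$$N=\begin{pmatrix}0&G^T\\G&0\end{pmatrix},\qquad z_{2i}=(-1)^i\begin{pmatrix}v_i\\0\end{pmatrix},\qquad z_{2i+1}=(-1)^i\begin{pmatrix}0\\w_i\end{pmatrix}.$$
We set $\beta_0=0$, and vectors with a negative index are zero.

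LEMMA 4.1. *Under Assumption 2.1, the numbers $\rho_0,\dots,\rho_k$ and $\gamma_0,\dots,\gamma_{k-1}$ are positive. For $l\le2k$ we have $\|z_l\|^2=1+O(\varepsilon_1)$ and $\beta_l\le2\|G\|$. For $l<2k$,*
$$Nz_l=\beta_lz_{l-1}+\beta_{l+1}z_{l+1}+f_l,\qquad f_l=O(\varepsilon_2\sigma).\tag{4.1}$$

PROOF. We use the standard bounds [9, Chapters 3 and 8]. An inner product $(u,v)$ is computed with error $O(n\varepsilon\|u\|\|v\|)$, and $Ap$ with error $O(n^{3/2}\varepsilon\|A\|\|p\|)$. Substitution gives
$$(L+\Delta_1)(L+\Delta_2)^Ts_i=r_i,\qquad \|\Delta_1\|,\|\Delta_2\|=O(n^{3/2}\varepsilon\|L\|).$$
Hence
$$L^Ts_i=L^{-1}r_i+O(\varepsilon_1\|L^{-1}r_i\|).\tag{4.2}$$
Since $\|r_i\|\|s_i\|\le\kappa(M)^{1/2}\|L^{-1}r_i\|\|L^Ts_i\|$, we get $\rho_i=\|L^{-1}r_i\|^2(1+O(\varepsilon_1))$. Since $\|A\|\|p_i\|^2\le\kappa(A)(p_i,Ap_i)$, we get $\gamma_i(p_i,Ap_i)=\rho_i(1+O(\varepsilon_1))$. This proves positivity and the statement about $\|z_l\|$.

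The vector updates satisfy
$$p_i=s_i+\frac{\rho_i}{\rho_{i-1}}p_{i-1}+O\Big(\varepsilon\|s_i\|+\varepsilon\frac{\rho_i}{\rho_{i-1}}\|p_{i-1}\|\Big),\tag{4.3}$$
$$r_{i+1}=r_i-\gamma_iAp_i+O\big(\varepsilon\|r_i\|+n^{3/2}\varepsilon\gamma_i\|A\|\|p_i\|\big).\tag{4.4}$$
Multiply (4.3) by $\rho_i^{-1/2}A^{1/2}$ and use (4.2). Multiply (4.4) by $(\gamma_i\rho_i)^{-1/2}L^{-1}$, and use $\|L^{-1}\|\le\|G\|\|A^{-1/2}\|$ for the last term. The result is
$$Gv_i=\beta_{2i+1}w_i-\beta_{2i}w_{i-1}+O\big(\varepsilon_1(\|G\|+\beta_{2i})\big),\tag{4.5}$$
$$G^Tw_i=\beta_{2i+1}v_i-\beta_{2i+2}v_{i+1}+O\big(\varepsilon_1(\|G\|+\beta_{2i+1})\big).\tag{4.6}$$
This is the recurrence in (4.1), with $f_l=O(\varepsilon_1(\|G\|+\beta_l))$.

It remains to bound $\beta_l$. Put $o_l=\beta_l\beta_{l+1}(z_{l-1},z_{l+1})$, so that $o_0=0$. The symmetry $(z_{l-1},Nz_l)=(z_l,Nz_{l-1})$ gives
$$o_l-o_{l-1}=\beta_l^2\big(\|z_l\|^2-\|z_{l-1}\|^2\big)+\beta_l\big((z_l,f_{l-1})-(z_{l-1},f_l)\big).$$
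If $\beta_0,\dots,\beta_l\le2\|G\|$, then $o_l=O(k\varepsilon_1\|G\|^2)$. From
$$\|Nz_l-f_l\|^2=\beta_l^2\|z_{l-1}\|^2+\beta_{l+1}^2\|z_{l+1}\|^2+2o_l$$
we obtain $\beta_{l+1}^2\le(1+O(k\varepsilon_1))\|G\|^2\le4\|G\|^2$. Induction completes the proof. □

Let $Z=[z_0,\dots,z_{2k-1}]$ and $F=[f_0,\dots,f_{2k-1}]$. Let $T$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{2k-1}$. Its rows, its columns and the coordinate vectors $e_l$ are numbered from $0$. Then
$$NZ=ZT+\beta_{2k}z_{2k}e_{2k-1}^T+F,\qquad \|F\|_F=O(k^{1/2}\varepsilon_2\sigma).\tag{4.7}$$
Direct substitution shows that the nonzero entries of the symmetric matrix $T^{-1}$ are
$$(T^{-1})_{2l,2i+1}=(T^{-1})_{2i+1,2l}=(-1)^{i-l}(\gamma_i\rho_i/\rho_l)^{1/2},\qquad 0\le l\le i<k.\tag{4.8}$$
In particular,
$$\rho_j\|T^{-1}e_{2j}\|^2=\nu_{j,d}.\tag{4.9}$$

### 4.2 Local relations and Paige's identity

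Put
$$y_i\equiv A^{-1/2}r_i=\rho_i^{1/2}G^{-T}v_i .$$
If $r_i$ were the true residual, $y_i$ would equal $A^{1/2}(x-x_i)$.

The eigenvalues $\theta$ of $T$ are simple. We denote the corresponding unit eigenvectors by $a^\theta$ and define
$$\pi_\theta\equiv\beta_{2k}\,a^\theta_{2k-1}\,(z_{2k},Za^\theta).$$
Part (a) of the next lemma is a version of the local analysis in [15], and part (c) is a version of Paige's theorem [12]. We include proofs because we need both in our normalization and to all orders in $\varepsilon$.

LEMMA 4.2. *Under Assumption 2.1 the following hold.*

(a) *For $i<k$,*
$$(y_i-y_{i+1},y_{i+1})=O(k\varepsilon_2)\,\gamma_i\rho_i+O(\varepsilon_2)(\gamma_i\rho_i)^{1/2}\|y_{i+1}\|.\tag{4.10}$$
*Moreover,*
$$\|y_j\|^2=\big(\nu_{j,d}+\|y_k\|^2\big)\big(1+O(k^2\varepsilon_2)\big).\tag{4.11}$$

(b) $\|T^{-1}\|_F=O(k^{1/2}/\sigma)$.

(c) $\big(\sum_\theta\pi_\theta^2\big)^{1/2}=O(k\varepsilon_2\sigma)$.

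PROOF. (a) Let $u_i=G^{-1}w_i$, so that $\|u_i\|=O(1/\sigma)$, and let $\vartheta_i=\beta_{2i}(u_{i-1},v_i)$. By (4.5),
$$\beta_{2i+1}u_i=v_i+\beta_{2i}u_{i-1}+O(\varepsilon_2).\tag{4.12}$$
Take the inner product of (4.12) with $v_i$, and that of (4.6) with $u_i$. We get
$$\beta_{2i+1}(u_i,v_i)=1+\vartheta_i+O(\varepsilon_2),\qquad \beta_{2i+1}(u_i,v_i)=1+\vartheta_{i+1}+O(\varepsilon_2).$$
Since $\vartheta_0=0$, it follows that $\vartheta_i=O(k\varepsilon_2)$ for $i\le k$. By (4.6) and the definitions,
$$y_i-y_{i+1}=(\gamma_i\rho_i)^{1/2}\big(w_i+O(\varepsilon_2)\big),\qquad (w_i,y_{i+1})=(\gamma_i\rho_i)^{1/2}\vartheta_{i+1}.$$
These relations give (4.10). They also give $\|y_i\|^2=(\gamma_i\rho_i+\|y_{i+1}\|^2)(1+O(k\varepsilon_2))$, and repeated use of this yields (4.11).

(b) By (4.12) and the bound on $\vartheta_i$,
$$\beta_{2i+1}^2\|u_i\|^2=\big(1+\beta_{2i}^2\|u_{i-1}\|^2\big)\big(1+O(k\varepsilon_2)\big).$$
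By (4.8), the numbers $\|T^{-1}e_{2i+1}\|^2$ satisfy the same recurrence without the last factor. Hence they equal $\|u_i\|^2(1+O(k^2\varepsilon_2))=O(\sigma^{-2})$. Their sum is $\frac12\|T^{-1}\|_F^2$.

(c) Write $Z^TZ=\Lambda+U+U^T$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Consecutive vectors $z_l$ are exactly orthogonal. Therefore $TU-UT$ and $Z^Tz_{2k}e_{2k-1}^T$ are strictly upper triangular. The symmetry of $Z^TNZ$ and (4.7) now give
$$TU-UT=\beta_{2k}Z^Tz_{2k}e_{2k-1}^T+H,$$
where $H$ is the strictly upper triangular part of $Z^TF-F^TZ+\Lambda T-T\Lambda$. Every entry of $H$ is $O(\varepsilon_2\sigma)$. Multiplying by $a^\theta$ from both sides gives $\pi_\theta=-(a^\theta,Ha^\theta)$. Thus $\sum_\theta\pi_\theta^2\le\|H\|_F^2$. □

### 4.3 The Galerkin condition below a spectral cutoff

Write $\nu=\nu_{j,d}$. We look for a spectral projector $P$ of $GG^T$, belonging to the eigenvalues below some cutoff, such that
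$$(Py_j-y_k,y_k)=O(\eta)\,\nu^{1/2}\|y_k\|.\tag{4.13}$$
If $\|y_k\|\le\eta\nu^{1/2}$, then $P=0$ has this property. Assume therefore that $\|y_k\|>\eta\nu^{1/2}$. If $d=1$, then $P=I$ has the property by (4.10), because $k\varepsilon_2\le\eta^2$. From now on let $d\ge2$.

*The polynomial.* Let $T'$ be the principal submatrix of $T$ with indices $2j+1,\dots,2k-1$. It has odd order, and its eigenvalues are simple and symmetric about zero. Hence $\det(\zeta I-T')$ is a constant multiple of $\zeta\psi(\zeta^2)$, where
$$\psi(s)=\prod_{l=1}^{d-1}(1-s/\mu_l),\qquad \mu_l>0 .$$
Suppose that the components $2j+1,\dots,2k-1$ of $(\zeta I-T)a$ vanish. The three-term recurrence then gives
$$\beta_{2j+1}\cdots\beta_{2k-1}\,a_{2j}=\det(\zeta I-T')\,a_{2k-1}.$$
This applies to $a=a^\theta$ with $\zeta=\theta$, and to $a=a(\zeta)\equiv(\zeta I-T)^{-1}e_{2j}$.

Put $c=(-1)^d(\rho_j\rho_k)^{1/2}$. As $\zeta\to0$, (4.8) and (4.9) give $a_{2j}(\zeta)/\zeta\to-\nu/\rho_j$ and $\beta_{2k}a_{2k-1}(\zeta)\to c/\rho_j$. This identifies the constant, and in both cases
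$$c\,a_{2j}=-\nu\,\zeta\,\psi(\zeta^2)\,\beta_{2k}a_{2k-1}.\tag{4.14}$$

Define
$$g(\zeta)\equiv\frac{c}{\rho_k}\beta_{2k}a_{2k-1}(\zeta)=\sum_\theta\frac{g_\theta}{\zeta-\theta},\qquad g_\theta=\frac c{\rho_k}\beta_{2k}\,a^\theta_{2k-1}a^\theta_{2j}.$$
The eigenvalues of $T$ come in pairs $\pm\theta$ with equal values of $(a^\theta_{2j})^2$. Hence $a_{2j}(\zeta)=\zeta\sum_\theta(a_{2j}^\theta)^2/(\zeta^2-\theta^2)$, and (4.14) yields
$$g(\zeta)=\frac1{\psi(\zeta^2)}\sum_\theta\frac{\rho_j(a^\theta_{2j})^2}{\nu\theta^2}\cdot\frac{\theta^2}{\theta^2-\zeta^2}.\tag{4.15}$$
By (4.9), the nonnegative weights $\rho_j(a^\theta_{2j})^2/(\nu\theta^2)$ sum to one. In particular, $g$ is even and $g(0)=1$.

*The cutoff.* Let
$$\Psi\equiv\frac{k^3\|y_k\|}{\eta\,\nu^{1/2}}>1,$$
and let $s_*$ be the smallest positive number with $|\psi(s_*)|=\Psi$.

Markov's inequality [3] states that a polynomial of degree at most $k$, bounded by $\Psi$ on $[0,s_*]$, has derivative bounded there by $2k^2\Psi/s_*$. Thus $|\psi|\ge\Psi/2$ on $[(1-\frac1{4k^2})s_*,\,s_*]$. There are only $k$ distinct numbers $\theta^2$, so this interval has an open subinterval of length $s_*/(8k^3)$ that contains none of them.

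Let $R^2$ be the midpoint of the subinterval, with $R>0$, and let $\omega=1/(32k^3)$. Then

1. $|\psi|\le\Psi$ on $[0,R^2]$;
2. the interval $[(1-2\omega)R^2,(1+2\omega)R^2]$ contains no $\theta^2$, and $|\psi|\ge\Psi/2$ on it.

Let $P$ be the spectral projector of $GG^T$ for the eigenvalues smaller than $R^2$.

*Splitting the inner product.* Put $\chi(\lambda)=\lambda^{-2}$ for $0<|\lambda|<R$, and $\chi(\lambda)=0$ for $|\lambda|\ge R$. Since
$$N^{-1}z_{2i}=(-1)^i\rho_i^{-1/2}\begin{pmatrix}0\\y_i\end{pmatrix},$$
we have
$$(Py_j,y_k)=c\,(z_{2k},\chi(N)Ze_{2j}),\qquad \|y_k\|^2=\rho_k\|N^{-1}z_{2k}\|^2 .\tag{4.16}$$

Let $q$ run through an orthonormal eigenbasis of $N$, and let $\lambda$ denote the eigenvalue of $q$. By (4.7),
$$(\lambda-\theta)(q,Za^\theta)=\beta_{2k}(q,z_{2k})\,a^\theta_{2k-1}+(q,Fa^\theta).$$
Write $\chi(\lambda)=\chi(\theta)+(\lambda-\theta)\chi[\lambda,\theta]$, where the divided difference means $\chi'(\theta)$ if $\lambda=\theta$. Expanding (4.16) in the two eigenbases gives $(Py_j,y_k)=S_1+S_2+S_3$, where
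$$\begin{aligned}
S_1&=c\sum_\theta\chi(\theta)\,(z_{2k},Za^\theta)\,a^\theta_{2j},\\
S_2&=\rho_k\sum_q(q,z_{2k})^2\sum_\theta g_\theta\,\chi[\lambda,\theta],\\
S_3&=c\sum_{q,\theta}(q,z_{2k})\,\chi[\lambda,\theta]\,(q,Fa^\theta)\,a^\theta_{2j}.
\end{aligned}$$

*The sum $S_1$.* By (4.14),
$$S_1=-\nu\sum_{|\theta|<R}\psi(\theta^2)\,\pi_\theta/\theta .$$
Property 1, the Cauchy–Schwarz inequality and parts (b) and (c) of Lemma 4.2 give
$$S_1=O(k^{3/2}\varepsilon_2\Psi)\,\nu=O(\eta)\,\nu^{1/2}\|y_k\|.\tag{4.17}$$

*The sum $S_2$.* Fix $\lambda$. Choose the radius $R_\lambda$ by $R_\lambda^2=(1+\omega)R^2$ if $|\lambda|<R$, and $R_\lambda^2=(1-\omega)R^2$ otherwise. Among $\lambda$ and the numbers $\theta$, the circle $|\zeta|=R_\lambda$ encloses exactly those of modulus less than $R$. Since $g(0)=1$ and $g'(0)=0$, the residue theorem gives
$$\frac1{2\pi\mathrm i}\oint\frac{g(\zeta)\,d\zeta}{\zeta^2(\zeta-\lambda)}=\sum_\theta g_\theta\,\chi[\lambda,\theta]-\frac1{\lambda^2}.$$
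Let $\langle\cdot\rangle$ denote the mean value over the circle. As $g$ is even, the last identity becomes
$$\lambda^2\sum_\theta g_\theta\,\chi[\lambda,\theta]=1-\Big\langle g(\zeta)\,\frac{\lambda^2}{\lambda^2-\zeta^2}\Big\rangle.\tag{4.18}$$

The zeros of $\psi$ are positive, so on the circle $|\psi(\zeta^2)|\ge|\psi(R_\lambda^2)|\ge\Psi/2$. For $\alpha=\lambda$ and for every $\alpha=\theta$, property 2 and the choice of the radius give $|1-R_\lambda^2/\alpha^2|\ge\omega/2$. Consequently,
$$\Big\langle\Big|\frac{\alpha^2}{\alpha^2-\zeta^2}\Big|^2\Big\rangle=\frac1{|1-R_\lambda^4/\alpha^4|}\le\frac2\omega .$$
By (4.15) and the Cauchy–Schwarz inequality, the mean value in (4.18) has modulus at most $4/(\omega\Psi)$. Summing over $q$ and using (4.16), we obtain
$$S_2=\|y_k\|^2\big(1+O(k^3/\Psi)\big)=\|y_k\|^2+O(\eta)\,\nu^{1/2}\|y_k\|.\tag{4.19}$$

*The sum $S_3$.* We claim that
$$|\chi[\lambda,\theta]|\le\frac{2}{\omega\,|\lambda\theta|\min(|\lambda|,|\theta|)} .$$
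If both moduli are at least $R$, the left side is zero. If both are smaller than $R$, it equals $|\lambda+\theta|/(\lambda\theta)^2$. In the remaining case, property 2 gives $|\lambda-\theta|\ge\frac\omega2\max(|\lambda|,|\theta|)$. The claim follows in each case.

By Lemma 4.2(b), $1/\min(|\lambda|,|\theta|)=O(k^{1/2}/\sigma)$. The Cauchy–Schwarz inequality, (4.7), (4.9) and (4.16) then yield
$$S_3=O(k^{7/2}/\sigma)\,|c|\,\|N^{-1}z_{2k}\|\,\|T^{-1}e_{2j}\|\,\|F\|_F=O(k^4\varepsilon_2)\,\nu^{1/2}\|y_k\|.\tag{4.20}$$

Adding (4.17), (4.19) and (4.20) gives (4.13). We state the result as a theorem.

THEOREM 4.3. *Let Assumption 2.1 hold, and let $y_i=A^{-1/2}r_i$. There is a cutoff in $[0,\infty]$, depending on $j$, $k$ and the computation, with the following property. If $P$ is the spectral projector of $A^{1/2}M^{-1}A^{1/2}$ for the eigenvalues below the cutoff, then*
$$(Py_j-y_k,\,y_k)=O(\eta)\,\nu_{j,d}^{1/2}\,\|y_k\| .$$

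### 4.4 The bound and its consequences

It remains to pass from the updated residuals to the true errors. We use the usual residual gap argument [6]. Let
$$X=\|x\|_A+\|x_0\|_A,\qquad \Gamma_i=\|A^{1/2}(x-x_i)-y_i\| .$$
The rounding errors in $r_0$ give $\Gamma_0=O(\varepsilon_1X)$, so $\|y_0\|=O(X)$. By (4.11), applied to the initial segments of the computation, all $\|y_i\|$ and $(\gamma_i\rho_i)^{1/2}$ are $O(X)$.

The update of $x_i$ has error $O(\varepsilon\|x_i\|+\varepsilon\gamma_i\|p_i\|)$. Together with (4.4), this gives
$$\Gamma_{i+1}\le\Gamma_i+O(\varepsilon_1)\big(\|x_i\|_A+\|y_i\|+(\gamma_i\rho_i)^{1/2}\big).$$
Since $\|x_i\|_A\le\|x\|_A+\|y_i\|+\Gamma_i$, induction shows that $\Gamma_i=O(k\varepsilon_1X)$ for $i\le k$.

Lemma 3.1 and Theorem 4.3 give
$$|(y_j-y_k,y_k)|\le\|y_k\|\,(\|y_j\|-\|y_k\|)+O(\eta)\,\nu_{j,d}^{1/2}\|y_k\| .$$
By (4.11), both $\nu_{j,d}^{1/2}$ and $\|y_k\|$ are $O(\|y_j\|)$, and $\|y_j\|\le E_j+\Gamma_j$. Replacing $y_i$ by $A^{1/2}(x-x_i)$ in the last display and in (4.11), we obtain the main bound.

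THEOREM 4.4. *Let Assumption 2.1 hold, and put*
$$\Gamma\equiv k\varepsilon_1\big(\|x\|_A+\|x_0\|_A\big),\qquad \mathcal R\equiv\eta E_j^2+\Gamma(E_j+\Gamma).$$
*Then $E_j^2-E_k^2=\nu_{j,d}+O(\mathcal R)$, and*
$$|D_{j,k}|\le E_k\,(E_j-E_k)+O(\mathcal R).\tag{4.21}$$

The first assertion is the known stability of $\nu_{j,d}$ from [15], and the new assertion is (4.21). The remainder is small compared with $E_j^2$ when $\eta\ll1$ and $E_j\gg\Gamma$.

COROLLARY 4.5. *Under Assumption 2.1, the following hold up to additive terms $O(\mathcal R)$:*
$$\tfrac12\nu_{j,d}\le(b-Ax_j)^T(x_k-x_j)\le\min\big\{\tfrac32\nu_{j,d},\ \tfrac98E_j^2\big\},\tag{4.22}$$
$$\|x_k-x_j\|_A^2\le\min\big\{2\nu_{j,d},\ \tfrac43E_j^2\big\}.\tag{4.23}$$
*If also $E_0\le\|x\|_A$, then, up to additive terms $O(\eta)\|x\|_A^2$,*
$$\tfrac12\xi_k\le\tilde\xi_k\le\min\big\{\tfrac32\xi_k,\ \tfrac98\|x\|_A^2\big\}.\tag{4.24}$$

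PROOF. If $E_j=0$, all terms in (4.22) and (4.23) are $O(\mathcal R)$. Otherwise let $t=E_k/E_j$. Up to $O(\mathcal R)$, Theorem 4.4 and (3.1) give $\nu_{j,d}=(1-t^2)E_j^2$ and
$$(1-t)E_j^2\le(b-Ax_j)^T(x_k-x_j)\le(1-t)(1+2t)E_j^2,$$
$$\|x_k-x_j\|_A^2\le(1-t)(1+3t)E_j^2 .$$
The bounds (4.22) and (4.23) follow from the identities
$$\begin{aligned}
1-t&=\tfrac12(1-t^2)+\tfrac12(1-t)^2,\\
(1-t)(1+2t)&=\tfrac32(1-t^2)-\tfrac12(1-t)^2=\tfrac98-2\big(t-\tfrac14\big)^2,\\
(1-t)(1+3t)&=2(1-t^2)-(1-t)^2=\tfrac43-3\big(t-\tfrac13\big)^2 .
\end{aligned}$$

If $E_0\le\|x\|_A$, then $X\le3\|x\|_A$. So for $j=0$ we have $\mathcal R=O(\eta)\|x\|_A^2$, and (3.2) holds for the computed $r_0$ with the same accuracy. Adding $\|x\|_A^2-E_0^2\ge0$ to (4.22) gives (4.24). □

## 5 Examples attaining the bound

In this section the arithmetic is binary, with rounding to nearest and without underflow or overflow. Thus $\varepsilon$ is a power of two, and the machine numbers in $[1,2]$ have spacing $2\varepsilon$. We take $L=I$, $x_0=0$, $j=0$ and $k=n$.

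It is well known that rounding errors bring back the component of a large outlying eigenvalue after the method has removed it; see, e.g., [7]. We arrange that a single rounding error of known size dominates this process. The component then returns, with a prescribed size, at the step where the exact method would terminate.

### 5.1 The construction

Let $n=m+1$, where $m=2\ell\ge2$. Let $\tau<1$ be a power of two and let $\mu>0$ be a dyadic rational. Put
$$c_1=\tau^{-2},\qquad c_2=\dots=c_{m-1}=\tau^{-1},\qquad c_m=\mu .$$
Define the symmetric positive definite tridiagonal matrix $B$ of order $m$ by
$$u^TBu=\sum_{i=1}^mc_i(u_i-u_{i+1})^2,\qquad u_{m+1}=0 .$$
Here the coordinate vectors are $e_1,\dots,e_m$, and $e_{m+1}=0$. With $\mathbf 1_i=e_1+\dots+e_i$ we have
$$B\mathbf 1_i=c_i(e_i-e_{i+1}).\tag{5.1}$$
So the vectors $\mathbf 1_i$ are $B$-orthogonal, and $\mathbf 1_i^TB\mathbf 1_i=c_i$.

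Choose a power of four $h$ with $\varepsilon\le h^{m-1/4}<4^m\varepsilon$, and set
$$A=\begin{pmatrix}1&0\\0&hB\end{pmatrix},\qquad b=\begin{pmatrix}1\\h^{1/2}e_1\end{pmatrix}.\tag{5.2}$$
In this section $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $m$, $\tau$ and $\mu$ fixed. For small $\varepsilon$ the data are machine numbers, and
$$\kappa(A)=O(h^{-1}),\qquad \eta^2=O(\varepsilon h^{-3/2})=O(h^{m-7/4})\to0 .\tag{5.3}$$

Write the computed vectors in block form as $r_i=(\alpha_i;\,h^{1/2}r_i')$ and $p_i=(\pi_i;\,h^{1/2}p_i')$.

LEMMA 5.1. *For the system (5.2), $\gamma_0=1+o(1)$. For $1\le i\le m$,*
$$\alpha_i=O(h),\qquad r_i'=e_i+o(1),\qquad p_i'=\mathbf 1_i+o(1).$$
*For $1\le i<m$ we have $\pi_i=O(h^2)$ and $h\gamma_i=1/c_i+o(1)$, whereas*
$$\pi_m=(-1)^{\ell+1}h\,(1+o(1)).$$

PROOF. *The exact process.* Bars denote the quantities of exact CG for (5.2). We have
$$\bar\gamma_0=\frac{1+h}{1+c_1h^2},\qquad \bar\delta_1=O(h),\qquad \bar r_1'=e_1+O(h),\qquad \bar p_1'=e_1+O(h).$$
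For $i\ge1$, orthogonality of $\bar r_i$ to $b$ and of $\bar p_i$ to $Ab$ gives
$$\bar\alpha_i=-h\,e_1^T\bar r_i',\qquad \bar\pi_i=-h^2e_1^TB\bar p_i' .$$
These relations, (5.1) and induction show that for $1\le i\le m$
$$\bar\alpha_i=O(h),\qquad \bar\pi_i=O(h^2),\qquad \bar r_i'=e_i+O(h),\qquad \bar p_i'=\mathbf 1_i+O(h),$$
$$\bar\rho_i=h(1+O(h)),\qquad (\bar p_i,A\bar p_i)=h^2(c_i+O(h)),\qquad h\bar\gamma_i=1/c_i+O(h).$$

*The dominant rounding error.* Write
$$\bar\gamma_0=\gamma_*+(-c_1h^2)^\ell\,\bar\gamma_0,\qquad \gamma_*=(1+h)\sum_{i=0}^{\ell-1}(-c_1h^2)^i .$$
For small $\varepsilon$, the number $\gamma_*$ lies in $(1,2)$ and is an integer multiple of $h^{m-1}$, which is a power of two exceeding $2\varepsilon$. So $\gamma_*$ is a machine number. Moreover, $\bar\gamma_0-\gamma_*=O(h^m)=o(\varepsilon)$.

The quantities $r_0$, $\rho_0=1+h$ and $Ap_0$ are computed exactly. If $m\ge4$, so is $(p_0,Ap_0)=1+c_1h^2$, and the quotient is rounded to $\gamma_*$. If $m=2$, the denominator is rounded to $1$, and the quotient is $1+h=\gamma_*$. In both cases $\gamma_0=\gamma_*$, and $\alpha_1=1-\gamma_*$ is computed exactly. Therefore
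$$\alpha_1-\bar\alpha_1=\phi_1(1+O(h)),\qquad \phi_1\equiv(-c_1)^\ell h^m .$$

*Its propagation.* Put $\phi_{i+1}=-\phi_i/(hc_i)$. Then $|\phi_i|$ is a constant multiple of $h^{m+1-i}$, and the choice of the $c_i$ gives
$$\phi_m=(-1)^{\ell+1}h .$$
Let $\zeta_i=h^{-1/4}|\phi_i|$, so that $\varepsilon=O(\zeta_i)$. We prove for $1\le i\le m$ that
$$\begin{gathered}\alpha_i-\bar\alpha_i=\phi_i(1+o(1)),\qquad \pi_i-\bar\pi_i=\phi_i(1+o(1)),\\ r_i'-\bar r_i'=O(\zeta_i),\qquad p_i'-\bar p_i'=O(\zeta_i).\end{gathered}\tag{5.4}$$

For $i=1$ we have $r_1'=\bar r_1'+O(\varepsilon)$ and $\alpha_1^2-\bar\alpha_1^2=O(\varepsilon h)$. Hence $\delta_1=\bar\delta_1(1+O(\varepsilon))$. This gives $p_1'=\bar p_1'+O(\varepsilon)$ and
$$\pi_1-\bar\pi_1=\alpha_1-\bar\alpha_1+O(\varepsilon h).$$
Since $\varepsilon h=o(|\phi_1|)$, (5.4) holds for $i=1$.

Suppose that (5.4) holds for some $i<m$. Then $\phi_i=O(h^2)$, so $\alpha_i=O(h)$ and $\pi_i=O(h^2)$. The rounding error in $(p_i,Ap_i)$ is $O(\varepsilon)|p_i|^T|A||p_i|=O(\varepsilon h^2)$. Thus both inner products that define $\gamma_i$ differ from their exact counterparts by a factor $1+O(\zeta_i)$. It follows that
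$$\gamma_i=\bar\gamma_i(1+O(\zeta_i)),\qquad r_{i+1}'-\bar r_{i+1}'=O(\zeta_i),$$
$$\alpha_{i+1}-\bar\alpha_{i+1}=-\bar\gamma_i(\pi_i-\bar\pi_i)+O(|\phi_i|+h\zeta_i)=\phi_{i+1}(1+o(1)).$$

In particular, $\alpha_{i+1}=O(h)$. Since $\zeta_i=o(|\phi_{i+1}|)$, we next get $\delta_{i+1}=\bar\delta_{i+1}+O(|\phi_{i+1}|)$, where $\bar\delta_{i+1}=1+O(h)$. Therefore $p_{i+1}'-\bar p_{i+1}'=O(|\phi_{i+1}|)$ and
$$\pi_{i+1}-\bar\pi_{i+1}=\alpha_{i+1}-\bar\alpha_{i+1}+O\big(|\phi_i|+h^2|\phi_{i+1}|+\varepsilon h\big)=\phi_{i+1}(1+o(1)).$$
This proves (5.4). The lemma follows from (5.4) and the description of the exact process. □

### 5.2 The last step

Put $t=1/(1+\mu)$ and $\varsigma=(-1)^{\ell+1}$. By Lemma 5.1, $\rho_m=h(1+o(1))$, and the computed value of $(p_m,Ap_m)$ is $h^2(1+\mu+o(1))$. Hence $h\gamma_m\to t$. The first component of $r_n$ tends to $-\varsigma t\ne0$, so Assumption 2.1 holds for small $\varepsilon$.

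Summing the updates, and using (5.1) for the exact solution, we find
$$x_n=\begin{pmatrix}1+\varsigma t+o(1)\\ h^{-1/2}\big(\sum_{i<m}c_i^{-1}\mathbf 1_i+t\,\mathbf 1_m+o(1)\big)\end{pmatrix},\qquad x=\begin{pmatrix}1\\h^{-1/2}\sum_{i\le m}c_i^{-1}\mathbf 1_i\end{pmatrix}.$$
Since $1/\mu-t=t/\mu$ and $1+1/\mu=1/(1-t)$, it follows that
$$\|x\|_A^2=\frac1{1-t}+\tau^2+(m-2)\tau,\qquad E_n^2\to\frac{t^2}{1-t},$$
$$D_{0,n}\to-\varsigma t(1+\varsigma t)+t^2=-\varsigma t .$$

The available values of $t$ are dense in $(0,1)$. Choose first $\mu$, then a small $\tau$, and then a small $\varepsilon$. Together with (5.3), this proves the following result.

THEOREM 5.2. *Let $n\ge3$ be odd, let $0<t<1$, and let $\mathrm{tol}>0$. In binary arithmetic with rounding to nearest and without underflow or overflow, the following holds for every sufficiently small $\varepsilon$. There are a symmetric positive definite tridiagonal matrix $A$ of order $n$ and a vector $b$, both exactly representable, such that Algorithm 1 with $L=I$, $x_0=0$ and $k=n$ satisfies Assumption 2.1, and*
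$$\kappa(A)\le\varepsilon^{-1/(n-2)},\qquad \eta\le\mathrm{tol},$$
$$\Big|\frac{E_n}{E_0}-t\Big|\le\mathrm{tol},\qquad \Big|\frac{D_{0,n}}{E_0^2}-(-1)^{(n-1)/2}\,t(1-t)\Big|\le\mathrm{tol}.$$

Thus (4.21) is asymptotically attained with both signs. By (3.1) and the first assertion of Theorem 4.4, none of the constants in Corollary 4.5 can be improved. The table lists the extremal choices. Recall that here $\tilde\xi_n=b^Tx_n$ and $\xi_n=\nu_{0,n}$.

| Ratio | Limit | $n \bmod 4$ | Choice of $t$ |
|---|---|---|---|
| $\tilde\xi_n/\lVert x\rVert_A^2$ | $9/8$ | 3 | $t=1/4$ |
| $\lVert x_n\rVert_A^2/\lVert x\rVert_A^2$ | $4/3$ | 3 | $t=1/3$ |
| $\tilde\xi_n/\xi_n$ | $3/2$ | 3 | $t\to1$ |
| $\lVert x_n\rVert_A^2/\nu_{0,n}$ | $2$ | 3 | $t\to1$ |
| $\tilde\xi_n/\xi_n$ | $1/2$ | 1 | $t\to1$ |

Since $n$ may be large, the constants remain optimal under the restriction $\kappa(A)\le\varepsilon^{-\alpha}$, for any fixed $\alpha>0$.

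### 5.3 An illustration in double precision

The mechanism can be followed by hand for $\varepsilon=2^{-53}$. This instance only illustrates the construction, since its value of $\eta$ is not small. Let $h=2^{-36}$, $a=2^{-20}$, and
$$A=\begin{pmatrix}1&0&0\\0&a&-a\\0&-a&a+3h\end{pmatrix},\qquad b=\begin{pmatrix}1\\2^{-18}\\0\end{pmatrix}.$$

The inner product $(p_0,Ap_0)=1+2^{-56}$ is rounded to $1$. As a result, the first component of $p_1$ is about $-2ah$, twice its exact value. Then $\gamma_1\approx1/a$, the first component of $p_2$ is about $h$, and $\gamma_2\approx1/(4h)$. To three decimal places,
$$\|x\|_A^2=1.333,\qquad \xi_3=1.250,\qquad \tilde\xi_3=b^Tx_3=1.500 .$$
The stable estimate is a lower bound, while Arioli's estimate is too large by a factor of about $9/8$.

## 6 Conclusions

Under Assumption 2.1, and above the attainable accuracy level, any two PCG iterates satisfy (1.2) up to a small remainder, however far global orthogonality has been lost. In the limit of high precision, and for $\|x-x_0\|_A\le\|x\|_A$, Arioli's estimate lies between $\frac12\xi_k$ and $\frac32\xi_k$ and does not exceed $\frac98\|x\|_A^2$. These constants are optimal.

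The results support the choice of $\xi_k$ made in [15] and quantify what it gains. For $x_0=0$ and relative error $t$, the estimate $\xi_k$ misses $\|x\|_A^2$ by the fraction $t^2$, whereas $\tilde\xi_k$ can miss it by the fraction $t$.

Sharpness is claimed only for the leading term of (4.21). The quantity $\eta$ comes from a worst-case analysis and is not small for typical large computations in double precision. We do not know whether the remainder in (4.21) can be made linear in $\varepsilon$.
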